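\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Mcal}{\mathcal{M}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{Agnostic $Q$-learning in Deterministic Systems without an Optimality Gap:\\ Linear Error Amplification and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

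\begin{document}
\maketitle

\begin{abstract}
We study $Q$-learning in deterministic systems whose optimal $Q$-function is within distance $\delta$ of a given function class. Du, Lee, Mahajan and Wang solved this problem under an optimality gap. We determine when the gap assumption can be dropped.
\begin{enumerate}
\item For $d$ linear features, horizon $H$ and $A$ actions, we give an online algorithm that loses at most $Hd^{O(A)}\delta$ in all but $d^{O(A)}\log(1/\delta)$ episodes. It needs no gap and no simulator, and initial states may be adversarial. For a fixed number of actions, the best previous guarantee with polynomially many samples scaled as $\delta^{1/A}$. Linear dependence on $\delta$ and $H$ is necessary up to logarithms, and the number of episodes must be $d^{\Omega(A)}$.
\item For general classes of Eluder dimension $d$, no such result holds, even with two actions. With about $2^m$ trajectories, the optimal ratio of loss to $\delta$ is $(\sqrt d)^{H/m-1}$, up to a $\poly(H)$ factor in the base.
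\end{enumerate}
Thus the agnostic learning problem of Wen and Van Roy has a positive answer for linear classes with boundedly many actions and a negative answer for general classes. Our algorithm also attains $\sqrt T$ regret with stochastic rewards, and it extends to planning in stochastic systems with an approximately linear optimal value function.
\end{abstract}

\section{Introduction}
$Q$-learning~\citep{watkins} estimates the optimal action-value function $Q^*$ and acts on the estimate. Its tabular theory is well developed~\citep{jin18}. Large state spaces, however, force the learner to fit $Q^*$ within a function class, and a class chosen in advance rarely fits exactly. The basic question is what an approximation error $\delta$ costs a learner that must also explore. We call the ratio between the loss of an algorithm and $\delta$ its \emph{amplification}.

Wen and Van Roy~\citep{wen13,wen17} isolated this question in deterministic systems. When $\delta=0$, their algorithm is optimal in all but $\dim_E$ episodes, where $\dim_E$ is the Eluder dimension of the class. When $\delta>0$, they obtained polynomial amplification with polynomially many episodes for state aggregation. They left open what happens for other classes, including linear ones.

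Two partial answers are known. Du, Lee, Mahajan and Wang~\citep{dlmw} find an optimal policy with $O(\dim_E)$ trajectories if, at every state, every suboptimal action is worse than the best one by $\Omega(\delta\sqrt{\dim_E})$. A single near-tie voids this assumption. The TensorPlan algorithm of Weisz et al.~\citep{tensorplan,fewactions} needs no gap when the class is linear and the number of actions $A$ is fixed. But its loss is $\poly(d,H)\,\delta^{1/A}$, so its bound on the amplification diverges as $\delta\to0$. It also has to return to states it has already seen.

In this paper we ask whether polynomially many episodes suffice for a loss \emph{proportional} to $\delta$, with no assumption on the gap.

\subsection{Our Contributions}
Our main result is that they do, for all linear classes and any fixed number of actions.

\begin{theorem}[Informal]\label{thm:inf1}
Suppose a deterministic system has $A$ actions and $|Q^*(s,a)-\phi(s,a)^\top\theta^*|\le\delta$ for all $(s,a)$, where $\phi(s,a)\in\R^d$. There is an online algorithm that, for every sequence of initial states, loses at most $Hd^{O(A)}\delta$ in all but $d^{O(A)}\log(1/\delta)$ episodes. For two actions, the loss is $O(Hd^2\delta)$ in all but $O(d^2\log(1/\delta))$ episodes.
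\end{theorem}

The algorithm changes the usual optimistic rule in one place. It computes the most optimistic consistent parameter $x$ and the centroid $c$ of the convex hull of all consistent parameters. It then acts greedily for the \emph{reflected} parameter $2x-c$, which is in general not consistent with the data. The analysis rests on one geometric inequality, Lemma~\ref{lem:reflect}, which has three further consequences.
\begin{itemize}
\item The action set may be arbitrarily large, provided each state has at most $A$ nearly optimal actions (Theorem~\ref{thm:ties}). So it is the number of near-ties that governs the cost.
\item With stochastic rewards, the regret in $T$ episodes is $\widetilde O\big(d^{O(A)}(\sqrt{HT}+H\delta T)\big)$ (Theorem~\ref{thm:noise}). To our knowledge this is new even for $\delta=0$, where the known bound for accuracy $\epsilon$ was $\poly((dH/\epsilon)^A)$ simulator calls~\citep{fewactions}.
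\item With stochastic transitions, a simulator and a $\delta$-approximately linear $V^*$, the average loss is $Hd^{O(A)}\delta+\epsilon$ after $\widetilde O(d^{O(A)}H^4/\epsilon^3)$ calls (Theorem~\ref{thm:sim}). This is the setting of TensorPlan, and $A$ no longer appears in the exponent of $\delta$, $\epsilon$ or $H$.
\end{itemize}

The factor $H$ and an exponent proportional to $A$ are both needed. We show this in Appendix~\ref{app:lb} by adapting ideas from~\citep{dkwy,fewactions}.

\begin{proposition}[Informal]\label{prop:inf}
For linear classes: (a) with two actions and polynomially many trajectories, the amplification is $\widetilde\Omega(H\sqrt d)$; (b) with $A$ actions and $d^{o(A)}$ trajectories, it can be exponential in $H/(A\log d)$.
\end{proposition}

Both the exact result of~\citep{wen13} and the gap result of~\citep{dlmw} hold for every class of small Eluder dimension. One might expect the same of Theorem~\ref{thm:inf1}. Our second result shows that this is false, and identifies the trade-off that holds instead.

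\begin{theorem}[Informal]\label{thm:inf2}
Consider two actions, a fixed initial state, horizon $H=km$ and classes of Eluder dimension at most $d$. With $2kd\,2^m$ trajectories one can achieve amplification $3(16d)^{(k-1)/2}$. With fewer than about $2^m/(12H)$ trajectories, every algorithm has amplification at least $\frac12\big(d/(80H^3)\big)^{(k-1)/2}$.
\end{theorem}

With a gap, the factor $\sqrt{\dim_E}$ is paid once. Without a gap, a learner with $N$ trajectories pays it again about every $\log_2N$ levels.

\subsection{Organization}
Section~\ref{sec:related} compares our results with earlier ones, and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:linear} proves Theorem~\ref{thm:inf1} and Section~\ref{sec:general} proves Theorem~\ref{thm:inf2}. Section~\ref{sec:conc} states what remains open. The stochastic extensions and the remaining proofs are in the appendices.

\section{Related Work}\label{sec:related}
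Du, Kakade, Wang and Yang~\citep{dkwy} showed that linear approximation errors can be amplified by about $\sqrt d$. Matching algorithms exist for bandits~\citep{lsw,vrd}, and, with a generative model, when the $Q$-functions of all policies are nearly linear~\citep{lsw}. A loss linear in the error is also known for nearly linear MDPs~\citep{jin20} and under low inherent Bellman error~\citep{zanette}. Recent work gives computationally efficient algorithms under Bellman completeness~\citep{mro,fan} and, for deterministic dynamics, under all-policy realizability~\citep{kzw}. These positive results for MDPs all assume much more than an approximation of $Q^*$.

If only $Q^*$ is linear, Weisz, Amortila and Szepesv\'ari~\citep{was} proved an exponential lower bound with exponentially many actions. Wang, Wang and Kakade~\citep{wwk} showed that a gap does not help online when transitions are stochastic. Weisz, Szepesv\'ari and Gy\"orgy~\citep{fewactions} reduced the number of actions to a polynomial, with deterministic transitions and stochastic rewards. In these constructions, the informative signal decays geometrically along every path that misses a hidden target. We reuse this mechanism in Theorem~\ref{thm:lower} and Proposition~\ref{prop:inf}(b). The new point in Theorem~\ref{thm:lower} is to realize it with two actions, small Eluder dimension and the optimal rate of decay.

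The closest work is TensorPlan~\citep{tensorplan}, which was extended to linear $Q^*$ with deterministic transitions in~\citep{fewactions}. Section~2 of the latter paper states the $\poly(d,H)\,\delta^{1/A}$ guarantee. We take from TensorPlan the idea of multiplying the Bellman residuals of all actions to obtain a polynomial of degree $A$. This multiplication is also the source of the $A$-th root, and our reflection step is what removes it. Like TensorPlan, our algorithm is efficient only in samples. With stochastic rewards, polynomial running time is impossible unless $\mathsf{NP}=\mathsf{RP}$, already for two actions~\citep{kllm}.

Our potential functions come from centroid cutting-plane methods~\citep{grunbaum,bv} and optimal design~\citep{kw}. Recursing to the deepest uncertain state, as we do in Sections~\ref{sec:ties} and~\ref{sec:genalg}, is an idea of~\citep{dlwz,dlmw}. The case $m=1$ of Theorem~\ref{thm:upper} parallels the analysis of least-squares value iteration in~\citep{was}.

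\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Let $[n]=\{1,\dots,n\}$, $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. Vector norms are Euclidean, and $\Ball(x,R)$ is the closed ball with center $x$ and radius $R$. For a convex body $K$, $U_K$ is the uniform distribution on $K$. For a probability measure $\mu$, we put $\|f\|_\mu=(\E_\mu f^2)^{1/2}$.

\subsection{Episodic Reinforcement Learning}
A deterministic system has disjoint levels of states $\Scal_1,\dots,\Scal_H$, an action set $\Acal$ of size $A$, a transition function $P$ and a reward function $r\ge0$. Action $a$ at $s\in\Scal_h$ earns $r(s,a)$ and leads to $P(s,a)\in\Scal_{h+1}$, where $\Scal_{H+1}$ consists of one terminal state. The rewards along any path sum to at most $1$. The learner knows neither $P$ nor $r$.

Episode $t$ starts at a state $s^t_1\in\Scal_1$. The learner takes $H$ actions and observes the resulting states and rewards. In Section~\ref{sec:linear}, an adaptive adversary chooses the initial states. In Section~\ref{sec:general} and in all lower bounds, the initial state is fixed.

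\subsection{$Q$-function, $V$-function and the Loss}
The optimal values vanish at the terminal state and satisfy
\[
Q^*(s,a)=r(s,a)+V^*(P(s,a)),\qquad V^*(s)=\max_aQ^*(s,a).
\]
The \emph{loss} of an episode $s_1,a_1,\dots,s_H,a_H$ is $V^*(s_1)-\sum_hr(s_h,a_h)$. The loss of a policy is the expected loss of an episode that follows it.

\subsection{Function Approximation and Eluder Dimension}
\begin{definition}[Approximation Error]
A class $\Fcal$ of real functions on state-action pairs has approximation error at most $\delta$ if some $f^*\in\Fcal$ satisfies $|f^*(s,a)-Q^*(s,a)|\le\delta$ for all $(s,a)$.
\end{definition}
The learner is given such a bound $\delta\in(0,1]$.

\begin{definition}[Linear Class]
Given features $\phi(s,a)\in\R^d$ with $\|\phi(s,a)\|\le1$ and a bound $B\ge1$, the linear class consists of the functions $\phi(\cdot,\cdot)^\top\theta$ with $\|\theta\|\le B$. We write $\theta^*$ for the parameter of $f^*$.
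\end{definition}
Features are zero at the terminal state. Our algorithm only needs the features of the states it visits.

\begin{definition}[Eluder Dimension~\citep{rvr}]
A state-action pair $z$ is $\epsilon$-independent of $z_1,\dots,z_n$ if there are $f,f'\in\Fcal$, called a witness, with $\sum_i(f(z_i)-f'(z_i))^2\le\epsilon^2$ and $|f(z)-f'(z)|>\epsilon$. The dimension $\dim_E(\Fcal,\epsilon)$ is the greatest length of a sequence for which there is an $\epsilon'\ge\epsilon$ making each element $\epsilon'$-independent of those before it.
\end{definition}

\section{Algorithm for Linear Functions}\label{sec:linear}
\subsection{Algorithm and High-level Intuition}
Let $V_\theta(s)=\max_a\phi(s,a)^\top\theta$. The \emph{residual} of a transition from $(s,a)$ to $s'$ is the function
\begin{equation}\label{eq:res}
g(\theta)=\phi(s,a)^\top\theta-r(s,a)-V_\theta(s')=\min_{b\in\Acal}\ell_b(\theta),
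\end{equation}
where $\ell_b(\theta)=(\phi(s,a)-\phi(s',b))^\top\theta-r(s,a)$ is affine. The residual is concave and $2$-Lipschitz, and the Bellman equation gives $|g(\theta^*)|\le2\delta$. Algorithm~\ref{alg:main} keeps the set $X_t$ of parameters whose observed residuals are all small. This set is usually not convex.

\begin{algorithm}[ht]
\caption{Reflected Optimism}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries set} $X_1=\Ball(0,B+1)$
\FOR{$t=1,2,\dots$}
\STATE {\bfseries let} $c_t$ be the centroid of $K_t=\conv X_t$
\STATE observe $s_1^t$ and {\bfseries let} $x_t\in\argmax_{x\in X_t}V_x(s_1^t)$
\STATE {\bfseries set} $\theta_t=2x_t-c_t$
\STATE for $h\in[H]$, play $a_h^t\in\argmax_a\phi(s_h^t,a)^\top\theta_t$ and record the residual $g_{t,h}$
\STATE {\bfseries set} $X_{t+1}=\{\theta\in X_t:|g_{t,h}(\theta)|\le4\delta\text{ for all }h\in[H]\}$\label{line:update}
\ENDFOR
\end{algorithmic}
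\end{algorithm}

To see the purpose of the reflection, suppose we acted greedily for $x_t$ and lost about $H\kappa$. Then some step has $\ell_b(x_t)\ge\kappa$ for every $b$. The polynomial $\prod_b\ell_b$ is at least $\kappa^A$ at $x_t$. At a surviving parameter, one factor is $O(\delta)$, but the others may be of order one. The polynomial therefore separates $x_t$ from the survivors only if $\kappa^A\gg\delta$. This is where $\delta^{1/A}$ comes from.

We would instead like each factor to be nearly as large at $x_t$ as it is anywhere on $X_t$. Then the other $A-1$ factors would cancel from the comparison. Acting greedily for $2x_t-c_t$ achieves this. A bad step now gives $2\ell_b(x_t)\ge\ell_b(c_t)+\kappa$ for every $b$. If $\ell_b$ is noticeably negative on a constant fraction of $K_t$, the new constraint removes that fraction of the volume. Otherwise $\ell_b(c_t)$ controls $\ell_b$ on all of $K_t$, up to a factor $O(d)$. Moreover, the reflected parameter is still optimistic, because $V_\theta(s)$ is convex in $\theta$.

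\subsection{The Analysis}
Throughout the paper, let
\[
D=\binom{d+A}{A},\qquad \Gamma=27\,(18d)^{A-1}\sqrt D,\qquad N_0=23AD\ln(3B/\delta).
\]

\begin{theorem}\label{thm:main}
Suppose the linear class has approximation error at most $\delta$. For every sequence of initial states, Algorithm~\ref{alg:main} has loss at most $5H\Gamma\delta$ in all but at most $N_0$ episodes.
\end{theorem}

If the initial state is fixed, the best of the first $\lfloor N_0\rfloor+1$ trajectories is therefore a policy with loss at most $5H\Gamma\delta$.

We measure progress with two potentials. Let $M(\theta)\in\R^D$ list the monomials of degree at most $A$ in $\theta$. For a compact set $X\subset\R^d$ with nonempty interior, define
\[
\Delta(X)=\max_\mu\det\E_\mu[M(\theta)M(\theta)^\top],
\]
where $\mu$ ranges over probability measures on $X$. The maximum is attained because these matrices form a compact set. It is positive because no nonzero polynomial vanishes on a ball. We call a maximizer a \emph{design} of $X$.

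\begin{definition}[Stable Pair]
A pair $X\supseteq X'$ of compact sets with nonempty interior is stable if $\vol(\conv X')\ge0.95\vol(\conv X)$ and $\Delta(X')\ge\Delta(X)/2$.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every residual is at most $4\delta$ in absolute value on $\Ball(\theta^*,\delta)$. Hence $\Ball(\theta^*,\delta)\subseteq X_t\subseteq\Ball(\theta^*,3B)$ for all $t$. By Lemma~\ref{lem:count} below, $(X_t,X_{t+1})$ is stable for all but $N_0$ values of $t$. Fix a stable $t$ and write $s=s_1^t$.

\paragraph{Optimism.} The function $\theta\mapsto V_\theta(s)$ is convex, so $x_t$ maximizes it over $K_t$ as well as over $X_t$. Since $x_t$ is the midpoint of $\theta_t$ and $c_t$,
\[
V_{\theta_t}(s)\ge2V_{x_t}(s)-V_{c_t}(s)\ge V_{x_t}(s)\ge V_{\theta^*}(s)\ge V^*(s)-\delta .
\]
The actions are greedy for $\theta_t$, so the residuals telescope: $\sum_hg_{t,h}(\theta_t)=V_{\theta_t}(s)-\sum_hr(s_h^t,a_h^t)$. Thus
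\begin{equation}\label{eq:loss}
\text{loss of episode }t\ \le\ \delta+\sum_{h=1}^Hg_{t,h}(\theta_t).
\end{equation}

\paragraph{Residuals.} We have $|g_{t,h}|\le4\delta$ on $X_{t+1}$. By concavity, $g_{t,h}\ge-4\delta$ on $K_{t+1}$. Lemma~\ref{lem:reflect} below gives $g_{t,h}(\theta_t)\le4\Gamma\delta$. By \eqref{eq:loss}, the loss is at most $\delta+4H\Gamma\delta\le5H\Gamma\delta$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $Y_1\supseteq Y_2\supseteq\cdots$ be compact sets with $\Ball(\theta^*,\delta)\subseteq Y_j\subseteq\Ball(\theta^*,3B)$. At most $N_0$ of the pairs $(Y_j,Y_{j+1})$ are unstable.
\end{lemma}
\begin{proof}
Let $R=3B/\delta$. Both potentials are monotone under inclusion. The volumes of the two balls have ratio $R^d$. A translation of $\theta$ acts on $M(\theta)$ by a triangular matrix with unit diagonal, so it preserves $\Delta$. A dilation by $R$ acts by a diagonal matrix with entries in $[1,R^A]$. So the values of $\Delta$ on the two balls have ratio at most $R^{2AD}$. The number of unstable pairs is therefore at most
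\[
\frac{d\ln R}{\ln(1/0.95)}+\frac{2AD\ln R}{\ln2}\le(20d+3AD)\ln R\le N_0.\qedhere
\]
\end{proof}

The next lemma is the core of the paper. It needs no bound on the slopes of the affine functions, and its two sides scale in the same way with $g$.

\begin{lemma}[Reflection Inequality]\label{lem:reflect}
Let $(X,X')$ be stable. Let $c$ be the centroid of $K=\conv X$, let $K'=\conv X'$, and let $\mu$ be a design of $X'$. If $g$ is a minimum of at most $A$ affine functions, then every $x\in X$ satisfies
\[
g(2x-c)\ \le\ \Gamma\cdot\max\big\{\|g\|_\mu,\ \|g_-\|_{U_{K'}}\big\}.
\]
\end{lemma}
\begin{proof}
We use two standard facts, proved in Appendix~\ref{app:aux}.
\begin{itemize}
\item Lemma~\ref{lem:centroid}: if $\lambda$ is affine and $U_K(\lambda<0)\le1/10$, then $|\lambda|\le9d\,\lambda(c)$ on $K$.
\item Lemma~\ref{lem:design}: every polynomial $p$ of degree at most $A$ satisfies $|p|\le\sqrt{5D}\,\|p\|_\mu$ on $X$.
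\end{itemize}
Write $g=\min_{b\in[A]}\ell_b$, repeating functions if needed. Let $\eta$ be the maximum in the statement and let $\kappa=g(2x-c)$. We may assume $\kappa>0$. Put $\lambda_b=\ell_b+5\eta$.

If $\lambda_b(\theta)<0$, then $g_-(\theta)>5\eta$. By Markov's inequality, $U_{K'}(\lambda_b<0)\le1/25$. Stability then gives $U_K(\lambda_b<0)\le1/20+1/25<1/10$. So $|\lambda_b|\le9d\,\lambda_b(c)$ on $K$, and in particular $\lambda_b(c)\ge0$. Since $\lambda_b$ is affine,
\[
2\lambda_b(x)=\lambda_b(2x-c)+\lambda_b(c)\ge\kappa+\lambda_b(c).
\]
Therefore, for every $b$,
\begin{equation}\label{eq:two}
\lambda_b(x)\ge\kappa/2\qquad\text{and}\qquad|\lambda_b|\le18d\,\lambda_b(x)\ \text{ on }K.
\end{equation}

Define $p(\theta)=\prod_b\lambda_b(\theta)/\lambda_b(x)$. It has degree at most $A$, and $p(x)=1$. For $\theta\in X'$, choose $b$ with $\ell_b(\theta)=g(\theta)$. Use the first part of \eqref{eq:two} on this factor and the second part on all the others:
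\[
|p(\theta)|\le\frac{2(|g(\theta)|+5\eta)}{\kappa}\,(18d)^{A-1}.
\]
Hence $1=p(x)\le\sqrt{5D}\,\|p\|_\mu\le12\sqrt{5D}\,(18d)^{A-1}\eta/\kappa$. As $12\sqrt5<27$, we get $\kappa\le\Gamma\eta$.
\end{proof}

\subsection{Large Action Spaces}\label{sec:ties}
In this subsection $\Acal$ is any finite set, and $A$ only bounds the number of nearly optimal actions. Let $\tau=5H\Gamma\delta$. Call a state $s$ \emph{quiet} in episode $t$ if $\phi(s,a)^\top(x-c_t)\le\tau$ for all $a\in\Acal$ and $x\in X_t$.

We add one rule to Algorithm~\ref{alg:main}. At a state that is not quiet, the learner \emph{switches}: it picks $a$ and $x$ violating the inequality, plays $a$, and replaces the parameter it is following by $2x-c_t$. At quiet states it acts greedily for its current parameter.

\begin{theorem}\label{thm:ties}
Suppose the linear class has approximation error at most $\delta$, and every state $s$ has at most $A$ actions with $Q^*(s,a)\ge V^*(s)-56d\tau$. Then the modified algorithm has loss at most $\tau$ in all but at most $N_0$ episodes.
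\end{theorem}
\begin{proof}
As before, it suffices to treat an episode for which $(X_t,X_{t+1})$ is stable. Let $s$ be quiet. Lemma~\ref{lem:centroid}, applied to $x\mapsto\tau-\phi(s,a)^\top(x-c_t)$, shows that $|\phi(s,a)^\top(x-c_t)|\le9d\tau$ for $x\in K_t$. Let $\widetilde K=\{2x-c_t:x\in K_t\}$, which contains $K_t$. Since $\theta^*\in K_t$, every $\theta\in\widetilde K$ satisfies
\[
|\phi(s,a)^\top\theta-Q^*(s,a)|\le18d\tau+9d\tau+\delta\le28d\tau .
\]
So every greedy action at $s$ for such a $\theta$ is one of the nearly optimal ones. On $\widetilde K$, the residual $g$ of a transition into a quiet or terminal state thus agrees with a minimum of at most $A$ affine functions. For such transitions in episode $t$, Lemma~\ref{lem:reflect} gives $g(2x-c_t)\le4\Gamma\delta$ for all $x\in X_t$.

Suppose a switch occurs, and let the last one be at $s$, with action $a$ and point $x$. Let $G$ be the reward collected from that step on. All later states are quiet, so telescoping gives $\phi(s,a)^\top(2x-c_t)\le G+4H\Gamma\delta$. We may take the violating $x$ to maximize $\phi(s,a)^\top x$ over $X_t$, and we let the algorithm always choose it this way. Then $G\le Q^*(s,a)\le\phi(s,a)^\top x+\delta$. It follows that $\phi(s,a)^\top(x-c_t)\le\tau$, a contradiction. So no switch occurs, and \eqref{eq:loss} bounds the loss by $\tau$.
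\end{proof}

\section{General Result}\label{sec:general}
We now assume only a bound on the Eluder dimension. The initial state is fixed, so any state seen before can be reached again by replaying actions. Let $H=km$, and divide the levels into $k$ blocks of length $m$.

\subsection{Algorithm}\label{sec:genalg}
The algorithm searches exhaustively inside a block and generalizes only at the ends of blocks. Let $d\ge\max\{1,\dim_E(\Fcal,\delta)\}$ be an integer and put $E_j=(4\sqrt d)^{k-j}\delta$. For each $j<k$, we keep a list $Y_j$ of labeled pairs at level $jm$, initially empty, and the class
\[
\Fcal_j=\{f\in\Fcal:|f(z)-y|\le E_{j+1}\text{ for all }(z,y)\in Y_j\}.
\]
Starting from the initial state, for $j=1,\dots,k$, we call $\mathsf{Search}(s,j)$ at the current state $s$ and follow the $m$ actions it returns. The resulting action sequence is the output.

\begin{algorithm}[ht]
\caption{$\mathsf{Search}(s,j)$, for a state $s$ at the start of block $j$}\label{alg:search}
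\begin{algorithmic}[1]
\FOR{each sequence of $m$ actions}
\STATE run it from $s$, and {\bfseries let} $z$ be its last state-action pair
\IF{$j=k$}
\STATE {\bfseries set} $\hat Q=r(z)$
\ELSIF{$|f(z)-f'(z)|\le E_j/2$ for all $f,f'\in\Fcal_j$}
\STATE {\bfseries set} $\hat Q=f(z)$ for any $f\in\Fcal_j$
\ELSE
\STATE {\bfseries set} $\hat Q=r(z)+{}$the score returned by $\mathsf{Search}(P(z),j+1)$, and add $(z,\hat Q)$ to $Y_j$
\ENDIF
\STATE score the sequence by $\hat Q$ plus its first $m-1$ rewards
\ENDFOR
\STATE {\bfseries return} the best score and a sequence attaining it
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
\begin{theorem}\label{thm:upper}
If $\Fcal$ has approximation error at most $\delta$, the algorithm uses at most $2kdA^m$ trajectories, and its output has loss at most $3(4\sqrt d)^{k-1}\delta$.
\end{theorem}
\begin{proof}
We show by downward induction on $j$ that every estimate $\hat Q$ in block $j$ is within $E_j-\delta$ of $Q^*(z)$. It follows that the returned score is within $E_j-\delta$ of $V^*(s)$. For $j=k$, the estimates are exact. For $j<k$, the labels in $Y_j$ have error at most $E_{j+1}-\delta$ by induction, so $f^*\in\Fcal_j$. The other estimates then have error at most $E_j/2+\delta\le E_j-\delta$.

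The sequence chosen in block $j$ loses at most $2(E_j-\delta)$. The total loss is at most $2\sum_{j<k}E_j\le3E_1$.

Two members of $\Fcal_j$ differ by at most $2E_{j+1}$ at each pair in $Y_j$, and $d(2E_{j+1})^2=(E_j/2)^2$. If $Y_j$ reached $d+1$ entries, each of them would be $(E_j/2)$-independent of the earlier ones. This is impossible because $E_j/2\ge\delta$. So there are at most $k+(k-1)d\le2kd$ calls, and each runs $A^m$ trajectories of its own.
\end{proof}

\subsection{A Matching Lower Bound}
\begin{theorem}\label{thm:lower}
Let $H=km$ with $k\ge2$, and let $L\ge2$. There are a class $\Fcal$ and a family of two-action deterministic systems such that:
\begin{enumerate}
\item $\dim_E(\Fcal,\epsilon)\le80H^3L^2$ for every $\epsilon>0$;
\item $\Fcal$ has approximation error at most $\delta=L^{-(k-1)}$ in each system;
\item any algorithm that knows $\Fcal$ and uses $N$ trajectories, where $N+1\le2^m/(12H)$, outputs a policy with expected loss at least $1/2$ in some system of the family.
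\end{enumerate}
\end{theorem}

For $d\ge320H^3$, the choice $L^2=d/(80H^3)$ gives the lower bound in Theorem~\ref{thm:inf2}. The choice $L=2$ and $k=m=\sqrt H$ shows that $2^{\Omega(\sqrt H)}$ trajectories can be necessary even when $\delta=2^{1-\sqrt H}$ and the Eluder dimension is $O(H^3)$.

\begin{proof}
The states at level $h$ are the binary strings of length $h-1$, together with a sink. A sink earns nothing and leads to the next sink. We identify a non-sink state-action pair at level $h$ with a string $z$ of length $h$.

For each $y\in[2^m]$ and each non-sink state $s$, draw an independent uniform bit $b_y(s)$, the action that $y$ \emph{prefers} at $s$. Let $J_y(z)$ be the largest $j\le\min\{m,|z|\}$ such that $y$ prefers each of the last $j$ actions of $z$ at the state where it was taken. With $\gamma=L^{-1/m}$, define
\[
f_y(z)=\gamma^{|z|-J_y(z)},
\]
and let $f_y=0$ at sinks. The class is $\Fcal=\{f_y:y\in[2^m]\}$.

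In the system $\Mcal_y$, a pair $z$ with $J_y(z)=m$ earns $f_y(z)$ and leads to the sink. Any other pair $z$ earns nothing and leads to the state $z$. Pairs at level $H$ lead to the terminal state. An action sequence \emph{hits} $y$ if one of its prefixes has $J_y=m$.

\paragraph{Approximation error.} Let $J_y(z)<m$ and $|z|<H$. Appending the preferred action leaves $f_y$ unchanged, and appending the other action lowers it. So $f_y$ satisfies the Bellman equation of $\Mcal_y$ exactly at all levels $h<H$. At level $H$, it differs from the reward by at most $\gamma^{H-m}=\delta$. Backward induction gives $|f_y-Q^*|\le\delta$ everywhere.

\paragraph{Hardness.} Playing $m$ preferred actions from the start earns $1$, while a sequence that does not hit $y$ earns $0$. A fixed sequence hits each $y$ independently with probability at most $H2^{-m}$. By the Chernoff bound, it hits $6H$ or more indices with probability at most $2^{-6H}$. So, with probability at least $1-2^{-5H}$ over the bits, every sequence hits fewer than $6H$ indices. In that case item~3 follows from Lemma~\ref{lem:hit} below. The reference system is the binary tree with no rewards.

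\paragraph{Eluder dimension.} Let $u=\lceil16m^2L^2\rceil$ and $v=16H$. Consider a set of $u$ non-sink states together with a forest of $v$ edges on the vertex set $[2^m]$. Call this configuration \emph{bad} if, for every edge $\{y,y'\}$, the bits $b_y$ and $b_{y'}$ disagree on at most $u/4$ of the states.

A forest has no cycles, so the $uv$ disagreement indicators are independent uniform bits. By Hoeffding's inequality, a fixed configuration is bad with probability at most $e^{-uv/8}$. Since $u\ge32m$, we have $uv/8\ge Hu+2mv$. There are at most $2^{Hu+2mv}$ configurations, so a bad one exists with probability at most $(2/e)^{Hu+2mv}<1/2$. Fix bits for which no configuration is bad and the hardness property holds.

Take a sequence in which each element is $\epsilon'$-independent of the earlier ones, and keep only its elements at level $h$. They are distinct, and none is at a sink. Their witnesses $\{y,y'\}$ are distinct too, because a witness differs by more than $\epsilon'$ at its own element and so cannot serve later.

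At level $h$, all non-sink values lie in $[\gamma^h,L\gamma^h]$. So if any element remains, then $\epsilon'<L\gamma^h$. On the other hand, if $b_y(s)\ne b_{y'}(s)$, then for both actions $a$,
\[
|f_y(s,a)-f_{y'}(s,a)|\ge\gamma^h(L^{1/m}-1)\ge\gamma^h/(2m).
\]
Hence the bits of a witness disagree at fewer than $4m^2L^2\le u/4$ of the earlier elements.

Suppose there were $2u+v^2$ elements at level $h$. The first $2u$ involve at least $u$ distinct states. The witnesses of the next $v^2$ form a graph with $v^2$ edges. A graph whose spanning forest has $j$ edges has at most $j(j+1)/2\le j^2$ edges, so ours contains a forest with $v$ edges. This is a bad configuration, a contradiction. Each level thus contributes fewer than $2u+v^2\le32m^2L^2+2+256H^2\le80H^2L^2$ elements, where we used $m\le H/2$ and $L\ge2$. Summing over the levels proves item~1.
\end{proof}

\begin{lemma}\label{lem:hit}
Let $\{\Mcal_y\}$ be a finite family of systems and let $\Mcal_0$ be a reference system. Suppose every action sequence gives the same observations in $\Mcal_y$ and $\Mcal_0$ unless it hits $y$, and that it hits at most a fraction $p$ of the indices. Run an algorithm for $N$ trajectories in $\Mcal_y$, with $y$ uniform, and then run its output once. With probability at least $1-(N+1)p$, none of these runs hits $y$.
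\end{lemma}
\begin{proof}
Fix the randomness of the algorithm and of its output. The $N+1$ sequences played in $\Mcal_0$ hit at most a fraction $(N+1)p$ of the indices. For every other $y$, the interaction with $\Mcal_y$ is the same as with $\Mcal_0$.
\end{proof}

\begin{remark}
Suppose instead that every pair $z$ at level $H$ pays a Bernoulli reward with mean $f_y(z)$. Then $Q^*=f_y$ exactly, and a run that does not hit $y$ sees a reward with probability at most $\delta$. The same argument, with $p+\delta$ in place of $p$, gives a $2^{\Omega(\sqrt H)}$ lower bound under exact realizability. So the regret bound of Appendix~\ref{app:noise} also cannot be extended to all classes of small Eluder dimension.
\end{remark}

\section{Conclusion}\label{sec:conc}
Agnostic $Q$-learning in deterministic systems needs no optimality gap when the class is linear and each state has boundedly many nearly optimal actions. In that case polynomially many episodes give a loss proportional to the approximation error. The statement becomes false if the bound on the number of actions is dropped, or if linearity is weakened to small Eluder dimension.

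We have not determined the best power of $d$ in the amplification for linear classes. For fixed $A$, our bounds are $\widetilde\Omega(H\sqrt d)$ and $O(Hd^{3A/2-1})$. In particular, it is open whether $d^{O(A)}$ episodes suffice for an amplification of $\poly(d,H,A)$.

\appendix
\section{Extension to stochastic rewards}\label{app:noise}
Suppose the learner observes a reward $r(s,a)+\xi\in[0,1]$, where $\xi$ has mean zero given the past and the current pair. Values and losses refer to the mean reward $r$. The \emph{regret} is the sum of the losses of $T$ episodes.

\subsection{Algorithm}
The learner now observes the function $g_{t,h}-\xi_{t,h}$ in place of $g_{t,h}$. Fix a failure probability $p$. For an interval $I\subseteq[T]$ of episodes, put
\[
L_I(\theta)=\sum_{t\in I}\sum_h(g_{t,h}(\theta)-\xi_{t,h})^2,\qquad \iota=1+d\ln(84B^2HT)+\ln(2T^2/p).
\]
Replace Line~\ref{line:update} of Algorithm~\ref{alg:main} by
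\[
X_{t+1}=\Big\{\theta\in X_t:\ L_I(\theta)\le\min_{X_1}L_I+24\delta^2H|I|+2\iota\ \text{ for all intervals $I$ ending at }t\Big\}.
\]
If $X_t$ ever has empty interior, the learner acts arbitrarily.

\subsection{Analysis}
\begin{theorem}\label{thm:noise}
Suppose the linear class has approximation error at most $\delta$. With probability at least $1-p$, the regret is at most
\[
N_0+12H\Gamma\delta T+4\Gamma\sqrt{(N_0+1)\,\iota\,HT}.
\]
\end{theorem}
If $Q^*$ is exactly linear, the input $\delta=1/(HT)$ gives regret $\widetilde O(d^{O(A)}\sqrt{HT})$.

\begin{proof}
Let $G_I(\theta)=\sum_{t\in I,h}g_{t,h}(\theta)^2$ and $S_I(\theta)=2\sum_{t\in I,h}\xi_{t,h}g_{t,h}(\theta)$.

\paragraph{Concentration.} For fixed $\theta$ and $I$, Hoeffding's lemma applied step by step gives $\E\exp(\pm S_I-G_I/2)\le1$. Take an $\omega$-net of $X_1$ with $\omega=1/(14BHT)$ and at most $(84B^2HT)^d$ points. Residuals are $2$-Lipschitz and bounded by $5B$ on $X_1$. So moving $\theta$ by $\omega$ changes $|S_I|-G_I/2$ by at most $(4+10B)\omega HT\le1$. By Markov's inequality and a union bound, with probability at least $1-p$ we have $|S_I|\le G_I/2+\iota$ on $X_1$ for all $I$. On this event,
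\[
\tfrac12G_I(\theta)-\iota\ \le\ L_I(\theta)-\sum_{t\in I,h}\xi_{t,h}^2\ \le\ \tfrac32G_I(\theta)+\iota .
\]
On $\Ball(\theta^*,\delta)$ we have $G_I\le16\delta^2H|I|$, so this ball passes every test. Also $G_I(\theta^*)\le4\delta^2H|I|$, so every $\theta$ that passes the test for $I$ satisfies
\begin{equation}\label{eq:G}
G_I(\theta)\le\beta_I:=60\delta^2H|I|+8\iota .
\end{equation}

\paragraph{Epochs.} Start with $t_0=1$. Let $t_1$ be the largest $t\in[t_0,T+1]$ for which $(X_{t_0},X_t)$ is stable. Call the possibly empty interval $I=[t_0,t_1-1]$ an epoch. If $t_1\le T$, discard episode $t_1$ and repeat from $t_0=t_1+1$. By Lemma~\ref{lem:count}, at most $N_0$ episodes are discarded, and there are at most $N_0+1$ epochs.

For every $t$ in a nonempty epoch $I$, the pair $(X_t,X_{t_1})$ is stable, since $X_t\subseteq X_{t_0}$. Let $\mu$ be a design of $X_{t_1}$ and let $U$ be uniform on $K_{t_1}$. Lemma~\ref{lem:reflect} gives
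\[
\sum_{t\in I,h}g_{t,h}(\theta_t)_+^2\le\Gamma^2\Big(\E_\mu G_I+\E_U\sum_{t\in I,h}(g_{t,h})_-^2\Big)\le2\Gamma^2\beta_I .
\]
For the last step, \eqref{eq:G} holds on $X_{t_1}$. The function $\sum(g_{t,h})_-^2$ is convex and at most $G_I$, so it is at most $\beta_I$ on all of $K_{t_1}$.

Sum over the epochs and apply Cauchy--Schwarz. The residuals $g_{t,h}(\theta_t)$ of the retained episodes add up to at most
\[
\Gamma\sqrt{HT}\,\sqrt{120\delta^2HT+16(N_0+1)\iota}\ \le\ 11H\Gamma\delta T+4\Gamma\sqrt{(N_0+1)\iota HT}.
\]
Inequality \eqref{eq:loss} still holds, and each discarded episode loses at most $1$. This proves the theorem.
\end{proof}

\section{Extension to stochastic transitions}\label{app:sim}
Now let both transitions and rewards be random, with nonnegative rewards whose total is at most $1$. As in~\citep{tensorplan}, assume there are state features $\psi(s)\in\R^d$, zero at the terminal state, with $\|\psi(s)\|\le1$ and $|\psi(s)^\top\theta^*-V^*(s)|\le\delta$ for some $\|\theta^*\|\le B$. A simulator returns independent transitions from the current state under any action. Put
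\[
\ell_{s,b}(\theta)=\psi(s)^\top\theta-\E[r+\psi(s')^\top\theta\mid s,b].
\]

We change Algorithm~\ref{alg:main} as follows. The point $x_t$ maximizes $\psi(s_1^t)^\top x$ over $X_t$. At each visited state $s$, the learner draws $n$ transitions per action and forms the empirical version $\hat\ell_{s,b}$ of $\ell_{s,b}$. It plays an action minimizing $\hat\ell_{s,b}(\theta_t)$, and the system makes a fresh transition. The recorded residual is $g_{t,h}=\min_b\hat\ell_{s,b}$, and the threshold in Line~\ref{line:update} is $5\delta$. If $X_t$ has empty interior, the learner uses $\theta_t=0$.

\begin{theorem}\label{thm:sim}
With $n=O(B^2\delta^{-2}\log(2AHT))$, the expected regret in $T$ episodes is at most $6H\Gamma\delta T+19BH(N_0+1)$.
\end{theorem}
Given $\epsilon\in(0,1]$, run the algorithm with error bound $\max\{\delta,\epsilon/(12H\Gamma)\}$ and $T=\lceil38BH(N_0+1)/\epsilon\rceil$. The expected average loss is then at most $6H\Gamma\delta+\epsilon$. The number of simulator calls is $AHTn=\widetilde O(d^{O(A)}B^3H^4/\epsilon^3)$.

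\begin{proof}
We always have $\|\theta_t\|\le3(B+1)\le6B$. By McDiarmid's inequality, a mean of $n$ i.i.d.\ vectors of norm at most $1$ is within $(1+\sqrt{2\ln(1/p)})/\sqrt n$ of its expectation with probability $1-p$. So for the stated $n$, with probability at least $1-1/T$, all estimates satisfy $|\hat\ell_{s,b}-\ell_{s,b}|\le\delta$ on $\Ball(0,6B)$. Call this event $\mathcal E$.

The Bellman equation gives $|\min_b\ell_{s,b}(\theta^*)|\le2\delta$. On $\mathcal E$, therefore, $|g_{t,h}(\theta^*)|\le3\delta$ and $\Ball(\theta^*,\delta)\subseteq X_t$ for all $t$. Define
\[
Z_t=V^*(s_1^t)-\psi(s_1^t)^\top\theta_t+\sum_h\ell_{s_h^t,a_h^t}(\theta_t).
\]
The sum telescopes in expectation, so $\E Z_t$ is the expected loss of episode $t$. In all cases, $Z_t\le1+6B+12BH\le19BH$.

On $\mathcal E$, the optimism argument gives $\psi(s_1^t)^\top\theta_t\ge V^*(s_1^t)-\delta$. If $(X_t,X_{t+1})$ is also stable, Lemma~\ref{lem:reflect} gives $g_{t,h}(\theta_t)\le5\Gamma\delta$. Then $Z_t\le\delta+H(5\Gamma+1)\delta\le6H\Gamma\delta$. On $\mathcal E$, at most $N_0$ episodes are unstable. The complement of $\mathcal E$ contributes at most $19BH$ in expectation.
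\end{proof}

\section{Proofs for Section~\ref{sec:linear}}\label{app:aux}
The first lemma follows the approximate-centroid argument of~\citep{bv}.

\begin{lemma}\label{lem:centroid}
Let $K\subset\R^d$ be a convex body with centroid $c$. If $\lambda$ is affine and $U_K(\lambda<0)\le1/10$, then $|\lambda|\le9d\,\lambda(c)$ on $K$.
\end{lemma}
\begin{proof}
This is clear if $\lambda$ is constant. Otherwise let $\sigma>0$ be its standard deviation under $U_K$. We use three published facts.
\begin{itemize}
\item A half-space containing the centroid has at least $1/e$ of the volume~\citep{grunbaum}. So $U_K(\lambda\le\lambda(c))\ge1/e$.
\item A log-concave density on $\R$ with variance $\sigma^2$ is bounded by $1/\sigma$~\citep[Lemma~5.5]{lv}. This applies to the law of $\lambda$, which is a marginal of $U_K$.
\item A convex body with centroid $0$ and identity covariance lies in $\Ball(0,\sqrt{d(d+2)})$~\citep[Theorem~4.1]{kls}. So $|\lambda-\lambda(c)|\le(d+1)\sigma$ on $K$.
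\end{itemize}
The first fact gives $U_K(0\le\lambda\le\lambda(c))\ge1/e-1/10>1/4$. The second then gives $\lambda(c)\ge\sigma/4$. By the third, $|\lambda|\le(4d+5)\lambda(c)\le9d\,\lambda(c)$ on $K$.
\end{proof}

The second lemma is an approximate form of the Kiefer--Wolfowitz theorem~\citep{kw}.

\begin{lemma}\label{lem:design}
Let $(X,X')$ be stable and let $\mu$ be a design of $X'$. Then $p(x)^2\le5D\,\|p\|_\mu^2$ for all $x\in X$ and all polynomials $p$ of degree at most $A$.
\end{lemma}
\begin{proof}
Let $\Sigma=\E_\mu[MM^\top]$ and $w=M(x)^\top\Sigma^{-1}M(x)$. Give weight $D/(D+1)$ to $\mu$ and weight $1/(D+1)$ to the point $x$. This is a probability measure on $X$, so the matrix determinant lemma gives
\[
2\det\Sigma\ge\Delta(X)\ge(1+1/D)^{-D}(1+w/D)\det\Sigma\ge e^{-1}(1+w/D)\det\Sigma .
\]
Hence $w\le(2e-1)D\le5D$. Write $p=q^\top M$. By Cauchy--Schwarz, $p(x)^2\le w\,q^\top\Sigma q=w\|p\|_\mu^2$.
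\end{proof}

\section{Proof of Proposition~\ref{prop:inf}}\label{app:lb}
\begin{proposition}[Formal version of Proposition~\ref{prop:inf}]
In each case below there is a family of deterministic systems, with common known features, on which every algorithm using $N$ trajectories has worst-case expected loss at least $1/4$.
\begin{enumerate}
\item[(a)] There are two actions, $H=km$, $d\ge2$, $B=2m$, $\delta=3m^2/(H\sqrt{d-1})$, and $N+1\le2^m/(2H)$.
\item[(b)] For positive integers $j$ and $R$, with $q=2^j$ and $A$ a multiple of $4$: there are $A$ actions, $d=(2qA)^2$, $H=RA(j+1)$, $B=\sqrt d$, $\delta=2^{-R}$, and $N+1\le(q/16)^{A/4}/(2R)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of (a)]
We chain $k$ copies of a tree like that of~\citep{dkwy}. A state records the block number $i\in[k]$ and the actions taken so far within that block. For $y\in\{0,1\}^m$, the system $\Mcal_y$ pays $1/k$ at the end of each block whose actions spell $y$. This event is a hit. Identify a state-action pair with $(i,w)$, where the string $w$ includes the current action. Then
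\[
Q^*(i,w)=\frac{k-i}{k}+\frac1k\,\mathbf 1[w\text{ is a prefix of }y].
\]

For each nonempty $w$ of length at most $m$, draw $v_w$ independently and uniformly from $\{\pm1/\sqrt{d-1}\}^{d-1}$. Let $u_y$ be the sum of $v_w$ over the nonempty prefixes $w$ of $y$. Given $v_w$, the difference $u_y^\top v_w-\mathbf 1[w\text{ is a prefix of }y]$ is a sum of at most $m(d-1)$ independent signs, divided by $d-1$. By Hoeffding's inequality, its absolute value exceeds $3m/\sqrt{d-1}$ with probability at most $2e^{-9m/2}$. There are fewer than $2^{2m+1}$ pairs $(y,w)$, so we can fix vectors for which this never happens.

Take $\phi(i,w)=((k-i)/k,\,v_w)/\sqrt2$ and $\theta^*=\sqrt2\,(1,\,u_y/k)$. These satisfy the stated bounds on the norms and the error. The optimal value is $1$, and a sequence without a hit earns $0$. Each sequence hits at most $H$ of the $2^m$ indices. Apply Lemma~\ref{lem:hit}, with the reward-free system as reference.
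\end{proof}

\begin{proof}[Proof of (b)]
As in~\citep{fewactions}, the learner repeatedly guesses a hidden word, and each poor guess shrinks the informative part of the value. The hidden index is $y=(y_1,\dots,y_A)$ with $y_b\in\{0,1\}^j$. A \emph{literal} is a function $\mathbf 1[y_b\text{ begins with }w]$, where $|w|\le j$. The empty string gives the constant $1$. There are fewer than $2qA$ literals. Let $\theta_y\in\{0,1\}^d$ list all products of two literals, padded with zeros.

\paragraph{The polynomials.} States are action histories, together with sinks as in Theorem~\ref{thm:lower}. Each history $z$ carries a polynomial $F_z$ of degree at most two in the literals. There are $R$ rounds. Round $i$ starts with $F=\alpha+\Lambda$, where $\alpha$ is a number and $\Lambda$ is a nonnegative combination of literals with total weight at most $W=2^{-i}$. Initially $\alpha=\Lambda=1/2$. Write $F=\alpha+\sum_{b=1}^A\Lambda\chi_b/A$, with every $\chi_b=1$ at first. The round has three phases, and unused actions duplicate others.
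\begin{enumerate}
\item In $Aj$ steps, the learner spells strings $x_1,\dots,x_A\in\{0,1\}^j$ bit by bit. Throughout, $\chi_b$ is the literal saying that $y_b$ begins with the part of $x_b$ spelled so far. The last step \emph{hits} $y$ if $x_b=y_b$ for more than $A/4$ indices $b$.
\item In each of $3A/4$ steps, the learner deletes one of the remaining terms $\Lambda\chi_b/A$.
\item For each of the $A/4$ remaining terms in turn, the learner either deletes it, or replaces it by $(\Lambda+W\chi_b)/A$ and lowers $\alpha$ by $W/A$.
\end{enumerate}
The replacement terms form the next $\Lambda$. Their total weight is at most $(A/4)(2W/A)=W/2$, as required. In a round, $\alpha$ drops by at most $W/4$, so it stays in $[1/4,1/2]$. The coefficients of $F_z$ are thus nonnegative and sum to at most $1$. Let $\phi(z)$ be their vector, so that $\|\phi(z)\|\le1$ and $\phi(z)^\top\theta_y=F_z(y)$. Features are zero at sinks.

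\paragraph{The Bellman equation.} If $|z|<H$ and $z$ contains no hit of $y$, then $F_z(y)=\max_aF_{za}(y)$. We check this in each phase.
\begin{itemize}
\item In phase 1, neither bit increases $\chi_b(y)$, and one of them preserves it.
\item In phase 2, no deletion increases $F(y)$. More than $A/4$ terms remain before each deletion, so one of them vanishes at $y$.
\item In phase 3, the two choices turn the term into $0$ or $(\Lambda+W\chi_b-W)/A$. Since $0\le\Lambda(y)\le W$, the larger of these equals $\Lambda\chi_b/A$ at $y$.
\end{itemize}

\paragraph{The systems.} In $\Mcal_y$, a state-action pair $z$ that contains a hit of $y$ earns $F_z(y)$ and leads to the sink. Any other pair earns nothing, except at level $H$, where it earns the final value of $\alpha$. Then $F_z(y)$ satisfies the Bellman equation exactly at levels $h<H$, and up to $2^{-R}$ at level $H$. So the approximation error is at most $2^{-R}$.

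Spelling $y$ in the first round earns $1$, while a sequence without a hit earns at most $1/2$. A fixed sequence hits at most a fraction $R\,2^Aq^{-A/4}=R(16/q)^{A/4}$ of the indices. Apply Lemma~\ref{lem:hit}, with the system in which hits never occur as reference. With probability at least $1/2$, the run of the output loses at least $1/2$.
\end{proof}

\end{document}
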